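# Directional Metric Pseudo-Regularity of Countable Systems with Lipschitz Gauges: Exact Criteria and Sharp Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** V. V. Nguyen and H. T. Nguyen proposed a sufficient coderivative test for the directional $(\gamma,h,\mu)$-metric pseudo-regularity of finite systems of multifunctions. We treat finite or countable closed-graph systems whose orders may be unbounded. For uniformly Lipschitz gauges that vanish at the reference point and satisfy a summability condition, we obtain necessary and sufficient criteria and the exact modulus. The criteria use partial slopes in Banach spaces and partial Fréchet normals in Asplund spaces. For finite systems the summability condition is the earlier domination hypothesis; for countable systems with a common gauge $h$ and $\mu$ proportional to $h$, it cannot be weakened. The proofs rest on a semilocal estimate whose constants depend neither on the number of components nor on their orders. Its threshold $1/e$ and its error factor are the best such constants.

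**Keywords.** Coderivative; Directional pseudo-regularity; Infinite system; Multifunction; Strong slope.

**2020 Mathematics Subject Classification.** 49J52, 49J53.

## 1. Introduction

A degenerate system $y_i\in T_i(x)$ may still admit an error estimate if each residual is divided by a weight that vanishes at the singular point. Gfrerer [7] introduced this property, called metric pseudo-regularity, to derive optimality conditions for degenerate programs. Following the subregularity model of [15], Nguyen and Nguyen [16] considered the estimate
$$d(x,T^{-1}(y))\le\kappa\sum_{i=1}^m\frac{d(y_i,T_i(x))}{h_i(x,y)^{\gamma_i-1}}$$
for $(x,y)$ in a directional neighborhood with $d(y_i,T_i(x))\le\beta\mu(x,y)^{\gamma_i}$. Their main result [16, Theorem 4.1] is a sufficient coderivative test. It assumes that the $h_i$ have a common zero set and that the ratios $\mu/h_i$ are bounded.

For one component, slope and coderivative criteria for directional Lipschitz and Hölder regularity are given in [6, 14]. Pseudo-coderivatives are developed in [1], and recent directional and anisotropic models appear in [2, 17]. Countably many estimates also occur in surjection theorems on Fréchet spaces [4, 5, 11], where the difficulty is a loss of derivatives.

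The natural way to prove such a test is to work in a ball on which all weights are nearly constant. Its radius is of order $\min_i h_i/\gamma_i$. The admissible residuals then shrink as the largest order grows, and the argument gives nothing for unbounded orders. We remove this limitation and obtain three results.

1. For finite systems with Lipschitz gauges, a slope bound yields an explicit error estimate with constants independent of $m$ and $\gamma$. Countable systems are covered under a tail condition (Theorem 3.1). The constants are sharp, and the range of admissible residuals is optimal up to a factor $2e$ for each finite list of orders (Proposition 5.1).
2. Under the Lipschitz assumption (H) and the summability condition (M) below, we characterize pseudo-regularity of finite or countable systems and compute its modulus. We use slopes in Banach spaces (Theorem 3.2) and Fréchet normals in Asplund spaces (Theorem 4.1). No common zero set is required. A companion formula, for finitely supported residuals, needs no comparison between the gauges.
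3. For $h_i=h$ and $\mu=\vartheta h$, these criteria are valid for all countable systems exactly when $\vartheta$ is below the radius of convergence of $\sum_i t^{\gamma_i}$ (Theorem 5.1).

For a fixed finite system, the characterization in item 2 is close to [7] and to the classical criteria [10, 13]. The main new points are the uniform estimate, the countable case and the sharpness results.

We require the gauges to be Lipschitz in both variables, whereas [16] asks only for continuity in $y$. Example 5.2 shows that [16, Theorem 4.1] fails under that weaker hypothesis. Example 5.1 shows that it also fails for infinite-dimensional ranges, and Corollary 4.1 gives a form that is valid there.

The correction of a single component by Ekeland's principle is standard [10]. The order in which we correct the components is borrowed from scheduling theory. It is Jackson's earliest due date rule [12], with $h_i/\gamma_i$ as due date, and our quantity $\omega$ is the analogue of the workload in the associated feasibility test [8]. Surjection theorems with a single decaying rate can be found in [9].

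Section 2 fixes notation and tools. Section 3 contains the semilocal estimate and the slope characterization, Section 4 the dual criteria, and Section 5 the examples.

## 2. Preliminaries

Let $I=\{1,\dots,m\}$ or $I=\mathbb N$. Let $X$ and $Y_i\ne\{0\}$, $i\in I$, be real Banach spaces. We denote by $Y$ the space of bounded families $y=(y_i)$ with the supremum norm, and regard each $Y_i$ as a subspace of $Y$. For $K>0$, put
$$\|(x,y)\|_K=\max\{\|x\|,K\|y\|\},$$
omitting the subscript when $K=1$.

Throughout, the mappings $T_i:X\rightrightarrows Y_i$ have closed graphs, and $T(x)=\{y\in Y: y_i\in T_i(x)\ \forall i\}$. For $z\in Y$, the $i$-th *slice* of $\operatorname{gph}T$ is the closed set
$$G_i(z)=\{(x,\eta)\in X\times Y_i:\ \eta\in T_i(x),\ z_j\in T_j(x)\ \forall j\ne i\}.$$

We fix orders $\gamma_i\ge1$ and continuous gauges $h_i:X\times Y\to\mathbb R_+$. The weights are $w_i=h_i^{\gamma_i-1}$ where $h_i>0$, and $w_i=0$ elsewhere. We use the conventions $0/0=0$, $r/0=+\infty$ for $r>0$, and $d(x,\emptyset)=+\infty$.

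For a fixed direction $\bar q=(u,v)\in X\times Y$ and $\alpha,\beta>0$, let
$$V_{\alpha,\beta}=\big\{q\in X\times Y:\ \|q\|\le\alpha,\ \big\|\|\bar q\|q-\|q\|\bar q\big\|\le\beta\|\bar q\|\|q\|\big\}.$$
The inequality $\big\|q'/\|q'\|-q/\|q\|\big\|\le2\|q'-q\|/\|q\|$ gives
$$q\in V_{\alpha,\beta},\quad \|q'-q\|\le\delta\|q\|,\quad\delta<1\quad\Longrightarrow\quad q'\in V_{2\alpha,\beta+2\delta}.\tag{2.1}$$
In particular, $V_{\alpha,\beta}$ is a neighborhood of every nonzero point of $V_{\alpha/2,\beta/2}$.

The strong slope of a real function $f$ on a metric space is
$$|\nabla f|(s)=\limsup_{s'\to s,\ s'\ne s}\frac{[f(s)-f(s')]_+}{d(s,s')},$$
with value $0$ at isolated points. The Fréchet normal cone $\widehat N(S;s)$ consists of the functionals $s^*$ with $\langle s^*,s'-s\rangle\le o(\|s'-s\|)$ for $s'\in S$. We use three known facts.

**(F1)** [3] Let $f\ge0$ be continuous on a complete metric space. For every $s_0$ and $\lambda>0$ there is $s$ with $f(s)+\lambda d(s,s_0)\le f(s_0)$ and $|\nabla f|(s)\le\lambda$.

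**(F2)** [13, Theorem 2.33] Let $f$ be convex and Lipschitz on an Asplund space, and let $\bar s$ be a local minimizer of $f$ over a closed set $S$. For every $\varepsilon>0$ there are points $s_1$ and $s_2\in S$, within $\varepsilon$ of $\bar s$, such that $\partial f(s_1)+\widehat N(S;s_2)$ contains an element of norm at most $\varepsilon$.

**(F3)** [13, Theorems 4.1 and 4.5] Let $F$ be a closed-graph multifunction between Asplund spaces and let $p\in\operatorname{gph}F$. Suppose that $\|y^*\|\le K\|x^*\|$ for all Fréchet normals $(x^*,y^*)$ to $\operatorname{gph}F$ at points near $p$. Then, for each $K'>K$, one has $d(x,F^{-1}(y))\le K'd(y,F(x))$ for $(x,y)$ near $p$.

## 3. Directional Metric Pseudo-Regularity and Partial Slope Characterization

We first state [16, Definition 3.2] for our index set, with the origin as reference point.

**Definition 3.1** (directional $(\gamma,h,\mu)$-MPR)**.** Let $\mu:X\times Y\to\mathbb R_+$. The mapping $T$ is *$(\gamma,h,\mu)$-MPR in the direction $(u,v)$* if there are $\alpha,\beta,\kappa>0$ such that
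$$d(x,T^{-1}(y))\le\kappa\sum_{i\in I}\frac{d(y_i,T_i(x))}{w_i(x,y)}\tag{3.1}$$
whenever $(x,y)\in V_{\alpha,\beta}$ and $d(y_i,T_i(x))\le\beta\mu(x,y)^{\gamma_i}$ for all $i$. We write $\operatorname{reg}_\mu T$ for the infimum of such $\kappa$, with $\inf\emptyset=+\infty$.

The directional results use the following hypotheses.

**(H)** The origin belongs to $\operatorname{gph}T$, and all $h_i$ vanish there and are Lipschitz with a common constant.

**(M)** The function $\mu$ is Lipschitz. There are $\rho>1$, $C>0$ and a set $V_{\alpha,\beta}$ such that, at its points with $\mu>0$,
$$\mu\le Ch_i\quad(i\in I),\qquad\sum_{i\in I}\Big(\frac{\rho\mu}{h_i}\Big)^{\gamma_i-1}\le C.$$

For finite $I$, the second inequality follows from the first after enlarging $C$. Thus (M) is then the hypothesis on $\mu$ made in [16, Proposition 3.1]. For $h_i=h$ Lipschitz and $\mu=\vartheta h$, (M) holds if $\sum_i(\rho\vartheta)^{\gamma_i}<\infty$ for some $\rho>1$. An instance is $\gamma_i=i$ with $0<\vartheta<1$.

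We also measure residuals without reference to $\mu$.

**Definition 3.2.** For $p=(x,z)\in\operatorname{gph}T$ and $y\in Y$, put $r_i=\|y_i-z_i\|$ and
$$\psi(p,y)=\sum_{i\in I}\frac{r_i}{w_i(p)},\qquad
\omega(p,y)=\sup_{t>0}\ \frac1t\sum_{i:\ h_i(p)\le\gamma_it}\frac{r_i}{w_i(p)}.$$
Let $\operatorname{reg}_\omega T$ be the infimum of the $\kappa>0$ for which there are $\alpha,\beta>0$ such that $d(x,T^{-1}(y))\le\kappa\psi(p,y)$ whenever $p\in\operatorname{gph}T\cap V_{\alpha,\beta}$, $y-z$ has finite support, and $\omega(p,y)\le\beta$.

Directly from the definition,
$$\sup_i\frac{\gamma_ir_i}{h_i(p)^{\gamma_i}}\le\omega(p,y)\le\sum_i\frac{\gamma_ir_i}{h_i(p)^{\gamma_i}}.\tag{3.2}$$

For $K>0$, consider two conditions at a point $p=(x,z)\in\operatorname{gph}T$.

**$(D_K)$** For each $i$ with $w_i(p)>0$ and each unit vector $\xi\in Y_i$,
$$\limsup_{t\downarrow0}\ t^{-1}d(x,T^{-1}(z+t\xi))\le K/w_i(p).$$

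**$(S_K)$** For each $i$ and each $\eta\in Y_i\setminus\{z_i\}$, the function $f_\eta(x',\eta')=\|\eta'-\eta\|$ on $(G_i(z),\|\cdot\|_K)$ satisfies
$$|\nabla f_\eta|(x,z_i)\ge w_i(p)/K.$$

**Lemma 3.1.** *If $w_i(p)\le1$ for all $i$, then $(D_K)$ at $p$ implies $(S_K)$ at $p$.*

*Proof.* Let $w_i(p)>0$, $\eta\neq z_i$, $\xi=(\eta-z_i)/\|\eta-z_i\|$ and $K'>K$. For small $t>0$ there is $x_t$ with
$$(x_t,z_i+t\xi)\in G_i(z),\qquad\|x_t-x\|\le K't/w_i(p).\tag{3.3}$$
This point is within $\|\cdot\|_K$-distance $K't/w_i(p)$ of $(x,z_i)$, and $f_\eta$ is smaller there by $t$. Hence the slope is at least $w_i(p)/K'$. Let $K'\downarrow K$. □

**Lemma 3.2.** *Let $p=(x,z)\in\operatorname{gph}T$, $\eta\in Y_i$, $r=\|\eta-z_i\|>0$ and $R>0$. Suppose that $(S_K)$ holds and $w_i>Kr/R$ at every graph point $p'$ with $\|p'-p\|_K<R$. Then there is $x'$ with $(x',\eta)\in G_i(z)$ and $\|(x',\eta)-(x,z_i)\|_K\le R$.*

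*Proof.* By (F1) there is $s\in G_i(z)$ with
$$f_\eta(s)+\tfrac rR\|s-(x,z_i)\|_K\le r,\qquad|\nabla f_\eta|(s)\le\tfrac rR.$$
If $f_\eta(s)>0$, then $\|s-(x,z_i)\|_K<R$, and the hypotheses make the slope larger than $r/R$. Therefore $f_\eta(s)=0$. □

The next theorem requires neither (H) nor (M).

**Theorem 3.1** (Semilocal estimate)**.** *Let $K,L>0$, and let all $h_i$ be $L$-Lipschitz for $\|\cdot\|_K$. Let $p=(x,z)\in\operatorname{gph}T$, $y\in Y$ and $\theta\in(0,1]$ satisfy*
$$KL\,\omega(p,y)\le\theta e^{-\theta},\qquad R:=e^\theta K\psi(p,y)<\infty.$$
*Assume $(S_K)$ at all graph points $p'$ with $\|p'-p\|_K<R$.*

*(i) Let $J\subset I$ be finite, and let $y^J$ agree with $y$ on $J$ and with $z$ elsewhere. Then there is $(x^J,y^J)\in\operatorname{gph}T$ with $\|(x^J,y^J)-p\|_K\le R$. In particular, if $y-z$ has finite support, then*
$$d(x,T^{-1}(y))\le e^\theta K\psi(p,y).\tag{3.4}$$

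*(ii) Suppose that, for some $R'>R$, condition $(S_K)$ holds at the graph points of $U=\{p':\|p'-p\|_K<R'\}$, and that $\sum_{i>n}\|y_i-z_i\|/\inf_Uw_i<\infty$ for some $n$. Then (3.4) holds without restriction on the support.*

*Proof.* (i) Since $\log(1-t/\gamma)\ge-t/(\gamma-t)$, we have
$$(1-t/\gamma)^{\gamma-1}\ge e^{-t}\qquad(0\le t<1\le\gamma).\tag{3.5}$$
Discard from $J$ the indices with $r_j=0$. The remaining ones have $h_j(p)>0$. Label them $1,\dots,n$ so that the numbers $d_j=h_j(p)/\gamma_j$ are nondecreasing, and put $R_j=e^\theta Kr_j/w_j(p)$. Then $\sum_jR_j\le R$. Taking $t=d_j$ in the definition of $\omega$ gives
$$L(R_1+\dots+R_j)\le e^\theta KL\,\omega(p,y)\,d_j\le\theta d_j.\tag{3.6}$$

Starting from $p_0=p$, we construct graph points $p_j$ with $\|p_j-p_{j-1}\|_K\le R_j$. The $Y$-part of $p_j$ is obtained from that of $p_{j-1}$ by replacing $z_j$ with $y_j$.

Suppose that $p_{j-1}$ is constructed, and let $p'$ be a graph point with $\|p'-p_{j-1}\|_K<R_j$. Then $\|p'-p\|_K<R_1+\dots+R_j$, so $(S_K)$ holds at $p'$. By (3.6), the number $t=L\|p'-p\|_K/d_j$ is less than $\theta$. Hence $h_j(p')\ge h_j(p)(1-t/\gamma_j)>0$, and (3.5) yields
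$$w_j(p')\ge e^{-t}w_j(p)>e^{-\theta}w_j(p)=Kr_j/R_j.$$
Lemma 3.2 now provides $p_j$. The point $p_n$ proves (i).

(ii) We may assume $I=\mathbb N$. Fix $0<\varepsilon<R'-R$, put $\widetilde R_i=2Kr_i/\inf_Uw_i$, and choose $n$ with $\sum_{i>n}\widetilde R_i<\varepsilon$. Start from the point given by (i) for $J=\{1,\dots,n\}$. Apply Lemma 3.2 with radius $\widetilde R_i$ successively for $i=n+1,n+2,\dots$, skipping indices with $r_i=0$. This is allowed because all balls involved lie in $U$, where $w_i>Kr_i/\widetilde R_i$.

The resulting graph points form a Cauchy sequence. Its limit belongs to $\operatorname{gph}T$, has $Y$-part $y$, and lies within $R+\varepsilon$ of $p$. Let $\varepsilon\downarrow0$. □

**Remark 3.1.** For a finite system, the choice $\theta=1$ gives solvability as soon as $KL\omega\le1/e$, provided $(S_K)$ holds on the corresponding ball. Letting $\theta\downarrow0$ will give the exact modulus.

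**Theorem 3.2** (Partial slope characterization)**.** *Assume (H). Then*
$$\operatorname{reg}_\omega T=\inf\{K>0:\ (S_K)\text{ holds on }\operatorname{gph}T\cap V_{\alpha,\beta}\text{ for some }\alpha,\beta>0\}.\tag{3.7}$$
*If (M) also holds, then*
$$\operatorname{reg}_\mu T=\inf\{K>0:\ (S_K)\text{ holds on }\operatorname{gph}T\cap V_{\alpha,\beta}\cap\{\mu>0\}\text{ for some }\alpha,\beta>0\}.\tag{3.8}$$

*Proof.* Let $L>0$ be a Lipschitz constant of all $h_i$, and also of $\mu$ when (M) is assumed. We always take $\alpha\le1/L$, so that $h_i\le1$ on $V_{\alpha,\beta}$. Under (M), we take $V_{\alpha,\beta}$ inside the set specified there. Note that (H) and (M) force $\mu(0,0)=0$.

*Step 1: the inequalities "$\ge$".* Let $\kappa,\alpha,\beta$ be as in Definition 3.2. Take $p=(x,z)\in\operatorname{gph}T\cap V_{\alpha,\beta}$ with $w_i(p)>0$, and a unit vector $\xi\in Y_i$. By (3.2), $\omega(p,z+t\xi)\to0$ as $t\downarrow0$. Since $\psi(p,z+t\xi)=t/w_i(p)$, condition $(D_\kappa)$ holds at $p$.

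Now let $\kappa,\alpha,\beta$ be as in Definition 3.1, and let $p\in\operatorname{gph}T\cap V_{\alpha/2,\beta/2}$ with $\mu(p)>0$. Then $p\neq0$ and all $h_i(p)>0$. By (2.1) and the continuity of $\mu$, inequality (3.1) applies to $(x,z+t\xi)$ for small $t$. As $w_i$ is continuous at $p$, we again obtain $(D_\kappa)$. In both cases Lemma 3.1 gives $(S_\kappa)$.

*Step 2: the inequality "$\le$" in (3.7).* Suppose that $(S_K)$ holds on $\operatorname{gph}T\cap V_{\alpha_0,\beta_0}$, and fix $\theta\in(0,1]$ and $\alpha\le\alpha_0/2$. The gauges are Lipschitz for $\|\cdot\|_K$ with constant $\Lambda=L\max\{1,1/K\}$.

Let $p,y$ be as in Definition 3.2. Since $h_i(p)\le L\|p\|$ for all $i$, we have $\psi(p,y)\le\beta L\|p\|$. For small $\beta$, therefore, $K\Lambda\beta\le\theta e^{-\theta}$, and by (2.1) the ball in Theorem 3.1 lies in $V_{\alpha_0,\beta_0}$. Thus $\operatorname{reg}_\omega T\le e^\theta K$. Let $\theta\downarrow0$.

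*Step 3: the inequality "$\le$" in (3.8).* Suppose that $(S_K)$ holds on $\operatorname{gph}T\cap V_{\alpha_0,\beta_0}\cap\{\mu>0\}$. Fix $\theta,\alpha,\Lambda$ as in Step 2, and let $\beta\le1$. The constants in $O(\cdot)$ below depend only on $K,L,C,\rho$.

Let $q=(x,y)$ satisfy the restrictions in Definition 3.1, and write $\bar\mu=\mu(q)$. If $\bar\mu=0$, then $y\in T(x)$. Otherwise choose $z_i\in T_i(x)$ with $r_i=\|y_i-z_i\|\le(1+\beta)d(y_i,T_i(x))$. Put $b_i=r_i/w_i(q)$ and $b=\sum_ib_i$. By (M),
$$b\le\sum_i\rho^{\gamma_i-1}b_i\le2C\beta\bar\mu.\tag{3.9}$$
As $w_i(q)\le1$, we get $\sup_ir_i\le b$. So $z\in Y$ and $p=(x,z)\in\operatorname{gph}T$.

Let $U$ be the open $\|\cdot\|_K$-ball with center $p$ and radius $R'=\sqrt\beta\,\bar\mu$. Its points lie within $O(\sqrt\beta)\bar\mu$ of $q$, while $\bar\mu\le Ch_i(q)\le CL\|q\|$. Hence, for small $\beta$ independent of $q$,
$$U\subset V_{\alpha_0,\beta_0}\cap\{\mu>0\},\qquad h_i\ge\rho^{-1/2}h_i(q)\ \text{ on }U\text{ for all }i.$$
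Together with (3.2) and (3.9), this gives
$$\sum_i\frac{r_i}{\inf_Uw_i}\le\sum_i\rho^{(\gamma_i-1)/2}b_i<\infty,\qquad
\omega(p,y)\le\frac C{\bar\mu}\sum_i\gamma_i\rho^{\gamma_i/2}b_i=O(\beta).$$
Here we used that $\gamma\rho^{1-\gamma/2}$ is bounded for $\gamma\ge1$.

It remains to compare $\psi(p,y)$ with $b$. Put $\delta=1-\rho^{-1/2}$ and $\varepsilon=CLb/\bar\mu=O(\beta)$. Then $h_i(p)\ge h_i(q)-Lb\ge(1-\varepsilon)h_i(q)$. For $\varepsilon\le\delta$, convexity in $\varepsilon$ gives
$$(1-\varepsilon)^{1-\gamma_i}\le1+(\varepsilon/\delta)\rho^{(\gamma_i-1)/2}.$$
Using (3.9) once more, we find
$$\psi(p,y)\le b+(\varepsilon/\delta)\,2C\beta\bar\mu=(1+2C^2L\beta/\delta)\,b.$$

For small $\beta$ we thus have $K\Lambda\omega(p,y)\le\theta e^{-\theta}$ and $e^\theta K\psi(p,y)=O(\beta)\bar\mu<R'$. Theorem 3.1(ii) proves (3.1) with $\kappa=e^\theta K(1+O(\beta))$. Let $\beta\downarrow0$ and then $\theta\downarrow0$. □

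## 4. Infinitesimal Characterization by Fréchet Normals

We consider two dual conditions at $p=(x,z)\in\operatorname{gph}T$.

**$(N_K)$** $\ w_i(p)\|\eta^*\|\le K\|x^*\|$ for all $i$ and all $(x^*,\eta^*)\in\widehat N(G_i(z);(x,z_i))$.

**$(C_K)$** (for finite $I$) $\ \max_iw_i(p)\|\eta_i^*\|\le K\|x^*\|$ for all $(x^*,\eta_1^*,\dots,\eta_m^*)\in\widehat N(\operatorname{gph}T;p)$.

The second is a bound on the weighted coderivative used in [7, 16].

**Proposition 4.1.** *Let $p\in\operatorname{gph}T$, and suppose that all $h_i\le1$ on a neighborhood of $p$.*

*(i) At $p$, $(D_K)$ implies $(N_K)$. For finite $I$, $(N_K)$ implies $(C_K)$.*

*Assume further that $X$ and all $Y_i$ are Asplund spaces.*

*(ii) If $(N_K)$ holds at all graph points near $p$, then $(S_K)$ holds at $p$.*

*(iii) If $I$ is finite, all $h_i(p)>0$, and $(C_K)$ holds at all graph points near $p$, then $(D_K)$ and $(S_K)$ hold at $p$.*

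*Proof.* (i) Let $w_i(p)>0$. For any unit vector $\xi\in Y_i$ and $K'>K$, test a normal $(x^*,\eta^*)$ on points as in (3.3). This gives $\langle\eta^*,\xi\rangle\le K'\|x^*\|/w_i(p)$, and $(N_K)$ follows. The second implication holds because a Fréchet normal to the graph restricts to a Fréchet normal to each slice.

(ii) Suppose that $|\nabla f_\eta|(x,z_i)<\sigma<w_i(p)/K$ for some $i$ and $\eta\ne z_i$. Then $(x,z_i)$ is a local minimizer over $G_i(z)$ of the convex function $f_\eta+\sigma\|\cdot-(x,z_i)\|_K$. Near $(x,z_i)$, the subgradients of this function have the form $(a^*,\xi^*+b^*)$ with
$$\|\xi^*\|=1,\qquad\|a^*\|+\|b^*\|/K\le\sigma.$$
By (F2), for small $\varepsilon>0$ there are such $a^*,b^*$, graph points $p_\varepsilon\to p$ on the same slice, and normals $(x^*,\eta^*)$ to the slice at these points, with $\|x^*\|\le\|a^*\|+\varepsilon$ and $\|\eta^*\|\ge1-\|b^*\|-\varepsilon$. Since $w_i(p_\varepsilon)\le1$, condition $(N_K)$ gives
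$$w_i(p_\varepsilon)\le K\|a^*\|+\|b^*\|+(K+1)\varepsilon\le K\sigma+(K+1)\varepsilon.$$
In the limit $w_i(p)\le K\sigma$, a contradiction.

(iii) Renorm $Y$ by $|y|=\sum_i\|y_i\|/w_i(p)$. The dual norm is $\max_iw_i(p)\|\eta_i^*\|$. As the weights are continuous at $p$, the hypothesis of (F3) holds with every constant larger than $K$. Applying its conclusion to $(x,z+t\xi)$ gives $(D_K)$, and Lemma 3.1 gives $(S_K)$. □

We can now state the main dual result.

**Theorem 4.1** (Exact normal cone criterion)**.** *Let $I$ be finite or countable, let $X$ and all $Y_i$ be Asplund spaces, and assume (H).*

*(i) Under (M), the mapping $T$ is $(\gamma,h,\mu)$-MPR in the direction $(u,v)$ if and only if $(N_K)$ holds on $\operatorname{gph}T\cap V_{\alpha,\beta}\cap\{\mu>0\}$ for some $K,\alpha,\beta>0$. The infimum of these $K$ equals $\operatorname{reg}_\mu T$.*

*(ii) If $I$ is finite, assertion (i) also holds with $(C_K)$ in place of $(N_K)$.*

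*(iii) Without assuming (M), formula (3.7) holds with $(N_K)$ in place of $(S_K)$.*

*Proof.* Step 1 of the proof of Theorem 3.2 shows that each regularity estimate with constant $\kappa$ implies $(D_\kappa)$ on the corresponding set. Proposition 4.1(i) then gives $(N_\kappa)$, and $(C_\kappa)$ for finite $I$.

Conversely, assume $(N_K)$ or $(C_K)$ on the corresponding set, with $\alpha,\beta$ small. The set $\{\mu>0\}$ is open, and under (M) all $h_i$ are positive on its intersection with $V_{\alpha,\beta}$. By (2.1) and Proposition 4.1(ii) or (iii), $(S_K)$ holds at the nonzero points of the same set with $\alpha,\beta$ halved. At the origin $(S_K)$ is trivial, since all weights vanish. Theorem 3.2 completes the proof. □

For finite systems the criterion has a sequential form that needs no compactness assumption.

**Definition 4.1** (Critical sequence)**.** Let $I$ be finite. A sequence $(y_k^*)\subset Y^*$ is *critical* if there are $\alpha_k,\beta_k\downarrow0$, points $p_k\in\operatorname{gph}T\cap V_{\alpha_k,\beta_k}$ with $\mu(p_k)>0$, and normals $(x_k^*,\eta_k^*)\in\widehat N(\operatorname{gph}T;p_k)$ such that $\|x_k^*\|\to0$ and $y_{ki}^*=-w_i(p_k)\eta_{ki}^*$.

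**Corollary 4.1.** *Let $I$ be finite, let the spaces be Asplund, and assume (H) and (M). Then $T$ is $(\gamma,h,\mu)$-MPR in the direction $(u,v)$ if and only if every critical sequence converges weak$^*$ to zero. If $\dim Y<\infty$, this holds if and only if no critical sequence has a nonzero limit.*

*Proof.* If $T$ is MPR, then $(C_K)$ makes every critical sequence tend to zero in norm. If it is not, then by Theorem 4.1(ii) condition $(C_{k^2})$ fails at some graph point $p_k\in V_{1/k,1/k}$ with $\mu(p_k)>0$. After normalization we obtain a critical sequence with $\max_i\|y_{ki}^*\|=1$ and $\|x_k^*\|<k^{-2}$.

The sequence $(ky_k^*)$ is also critical. It is unbounded, so by the uniform boundedness principle it does not converge weak$^*$. If $\dim Y<\infty$, a subsequence of $(y_k^*)$ has a nonzero limit. □

**Remark 4.1.** Condition (4.26) of [16] implies that no critical sequence has a nonzero weak$^*$ limit. Corollary 4.1 therefore contains [16, Theorem 4.1] for Lipschitz gauges and $\dim Y<\infty$.

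For infinite $I$, a slice involves infinitely many constraints. Under weak closedness, the ordinary coderivatives of the finite subsystems suffice, and no tail condition is needed.

**Corollary 4.2.** *Let $X$ be reflexive, let all $Y_i$ be Asplund, and let $h_i=h$ be an $L$-Lipschitz function of $x$ alone. Let $p=(x,z)\in\operatorname{gph}T$ and $y\in Y$ satisfy $KL\omega(p,y)\le\theta e^{-\theta}$, where $K,L>0$ and $\theta\in(0,1]$. Put $R=e^\theta K\psi(p,y)$, and let $B$ be the open ball with center $x$ and radius $R$. Suppose that:*

- *$h\le1$ on $B$;*
- *each subsystem $(T_1,\dots,T_n)$ satisfies $(C_K)$ at all its graph points over $B$;*
- *each $T_i^{-1}(y_i)$ is weakly closed.*

*Then $d(x,T^{-1}(y))\le R$.*

*Proof.* We may assume $y\ne z$, so that $h(x)>0$. Taking $t=h(x)$ in the definition of $\omega$ gives $LR\le\theta h(x)$. Hence $h>0$ on $B$, and by Proposition 4.1(iii) each subsystem satisfies $(S_K)$ over $B$. Passing to a subsystem does not increase $\psi$ or $\omega$. By Theorem 3.1(i), the weakly compact sets $\overline B\cap\bigcap_{i\le n}T_i^{-1}(y_i)$ are nonempty. They decrease, so they have a common point. □

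## 5. Sharpness of the Constants and Hypotheses

We write $e_i$ for coordinate vectors. Fix $m$, orders $\gamma_i\ge1$ and numbers $c_i\in(0,1]$. Let $X=\mathbb R\times\mathbb R^m$ with the maximum norm, $Y_i=\mathbb R$, and $h_i=(c_i-s)_+$ for $x=(s,\zeta)$. The weights depend only on $s$. Define the closed set
$$\Omega=\Big\{(s,\zeta):\ s\ge0,\ \ \sum_i\lambda_i|\zeta_i|\le\int_0^s\max_i\lambda_iw_i(\tau)\,d\tau\ \ \forall\lambda\in\mathbb R_+^m\Big\}.\tag{5.1}$$
Let $T_i(s,\zeta)=\{\zeta_i\}$ on $\Omega$, and $T_i=\emptyset$ elsewhere.

Suppose that $(s,\zeta)\in\Omega$ and $w_i(s)>0$. For $t=\int_s^{s+\delta}w_i$ we have $(s+\delta,\zeta\pm te_i)\in\Omega$, $t\le\delta$, and $t/\delta\to w_i(s)$ as $\delta\downarrow0$. Thus $(D_1)$ and $(S_1)$ hold on the whole graph, and Theorem 3.1 applies at $p=0$ with $K=L=1$.

**Proposition 5.1.** *The systems (5.1) have the following properties.*

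*(i) For every choice of $m,\gamma_i,c_i$, one has $T^{-1}(y)=\emptyset$ whenever $\omega(0,y)>2$.*

*(ii) For every $a>1/e$ there are a system with integer orders and a vector $y$ such that $\omega(0,y)=a$ and $T^{-1}(y)=\emptyset$.*

*(iii) For every $\theta\in(0,1]$, the factor $e^\theta$ in (3.4) cannot be replaced by a smaller constant valid for all these systems.*

*Proof.* (i) Let $(s,y)\in\Omega$ and $t>0$. Put $\lambda_i=1/w_i(0)$ if $c_i\le\gamma_it$, and $\lambda_i=0$ otherwise. For an index of the first kind and $0\le\tau<c_i$,
$$\lambda_iw_i(\tau)\le e^{-(\gamma_i-1)\tau/c_i}\le\min\{1,e^{1-\tau/t}\}.$$
For $\tau\ge c_i$ the weight vanishes. The integral in (5.1) is therefore at most $2t$, which gives $\omega(0,y)\le2$.

(ii) Take $c_i=1$, $N=m\cdot m!$, $\gamma_i=N/i$ and $y_i=a/N$, with $m\ge2$. Then $\omega(0,y)=a$, $\psi(0,y)=am/N$, and $w_i(\tau)\le e^{-(N-m)\tau/i}$. Suppose that $(s,y)\in\Omega$. Use $\lambda_i=i^{-\theta}$ in (5.1) and substitute $\sigma=(N-m)\tau$. Since $N\ge m^2$, we obtain
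$$a\Big(1-\frac1m\Big)\sum_{i=1}^mi^{-\theta}\le\int_0^{Ns}g_\theta(\sigma)\,d\sigma,\qquad
g_\theta(\sigma):=\max_{i\le m}i^{-\theta}e^{-\sigma/i}\le\Big(\frac\theta{e\sigma}\Big)^\theta.\tag{5.2}$$
We also have $g_1\le1$, and $g_1(\sigma)=m^{-1}e^{-\sigma/m}$ for $\sigma\ge m$. Splitting the integral at $1$ and $m$ gives
$$a(1-1/m)\log m\le1+e^{-1}\log m+e^{-1}.$$
For $a>1/e$ and large $m$ this is impossible.

(iii) Let $\theta<1$, and use the same data with $a=\theta e^{-\theta}$. Since $\sum_{i\le m}i^{-\theta}\ge(m^{1-\theta}-1)/(1-\theta)$, inequality (5.2) yields
$$(Ns)^{1-\theta}\ge\theta^{1-\theta}(1-1/m)(m^{1-\theta}-1).$$
Hence, as $m\to\infty$,
$$d(0,T^{-1}(y))\ge(1-o(1))\,\theta m/N=(1-o(1))\,e^\theta\psi(0,y).$$
These examples are also admissible for the parameter value $1$, so letting $\theta\uparrow1$ settles that case. □

We next show that the summability in (M), including the margin $\rho>1$, is needed.

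**Theorem 5.1** (Optimality of the summability condition)**.** *Let $I=\mathbb N$, $\gamma_i\ge1$ and $\vartheta>0$. The following are equivalent.*

*(a) $\sum_i(\rho\vartheta)^{\gamma_i}<\infty$ for some $\rho>1$.*

*(b) For every system between Asplund spaces satisfying (H) with a common gauge $h_i=h$, and every direction, the validity of some $(N_K)$ on some $\operatorname{gph}T\cap V_{\alpha,\beta}$ implies that $T$ is $(\gamma,h,\vartheta h)$-MPR in that direction.*

*If (a) fails, there is a counterexample with $X$ a Hilbert space, $Y_i=\mathbb R$ and $(u,v)=(0,0)$, in which $(D_2)$, $(S_2)$ and $(N_2)$ hold on the whole graph.*

*Proof.* Theorem 4.1 shows that (a) implies (b). Suppose that (a) fails.

*Construction.* Let $X=\mathbb R\times\mathbb R\times\ell^2\times\ell^2$ with its Hilbert norm. Write $x=(c,t,\chi,\zeta)$ and put $h=|t|$. For $c\in(0,1]$, let $\Omega_c$ consist of the *root* $(c,c,0,0)$ and all points
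$$\Big(c,\ t,\ (\tau-t)e_k,\ \lambda c^{\gamma_n-1}e_n+\sum_i\nu_i\tau^{\gamma_i-1}e_i\Big),\tag{5.3}$$
where
$$k,n\in\mathbb N,\qquad0\le t\le\tau\le c-\tfrac1k,\qquad|\lambda|\le c-\tau,\qquad\sum_i|\nu_i|\le\tau-t.$$

To see that $\Omega_c$ is closed, take a convergent sequence of points (5.3). Along a subsequence, $t,\tau,\lambda$ and every $\nu_i$ converge, and each of $k,n$ is constant or tends to infinity. By coordinatewise convergence and Fatou's lemma, the last component of the limit has the required form, with $\lambda$ replaced by $0$ if $n\to\infty$. If $k$ is constant, the limit is thus of the form (5.3). If $k\to\infty$, norm convergence of the third component forces $\tau=t$ in the limit, and hence $\nu=0$. The limit is then the root if $\tau=c$, and otherwise has the form (5.3) with any $k\ge1/(c-\tau)$.

Points of $\Omega_c$ have norm at most $2c$, so $\Omega=\{0\}\cup\bigcup_{j\ge1}\Omega_{1/j!}$ is closed. Define $T_i(x)=\{\zeta_i\}$ on $\Omega$, and $T_i=\emptyset$ elsewhere. Then (H) holds.

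*The infinitesimal conditions hold.* Let $x\in\Omega$ have $t>0$, and let $\delta>0$ be small. If $x$ is a root, move to $(c,c-\delta,0,\pm\delta c^{\gamma_i-1}e_i)$. If $x$ is given by (5.3), replace $t$ by $t-\delta$ and $\nu_i$ by $\nu_i\pm\delta(t/\tau)^{\gamma_i-1}$. In both cases we remain in $\Omega$, move by at most $\sqrt3\,\delta$, and change $\zeta$ by $\pm\delta t^{\gamma_i-1}e_i$. At points with $t=0$ all weights vanish. Hence $(D_2)$ holds on the whole graph. So do $(S_2)$ and $(N_2)$, by Lemma 3.1 and the proof of Proposition 4.1(i).

*Pseudo-regularity fails.* Let $c=1/j!$. It follows from (5.3) that any point of $\Omega$ with first coordinate at most $c$ satisfies
$$\sum_i\frac{|\zeta_i|}{c^{\gamma_i}}\le1\qquad\text{and}\qquad\sum_i\rho^{\gamma_i}\frac{|\zeta_i|}{c^{\gamma_i}}<\infty\ \text{ for some }\rho>1.\tag{5.4}$$
For the second assertion, take $\rho>1$ with $\rho\tau\le c$.

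Fix $\alpha,\beta,\kappa>0$. If $\sum_i\vartheta^{\gamma_i}<\infty$, let $\sigma_i=\beta\vartheta^{\gamma_i}$. Otherwise truncate this sequence so that $1<\sum_i\sigma_i<\infty$. Put $x=(c,c,0,0)$ and $y=(\sigma_ic^{\gamma_i})_i$. For large $j$, the pair $(x,y)$ satisfies the restrictions of Definition 3.1.

In either case $\zeta=y$ violates (5.4). Every point of $T^{-1}(y)$ therefore has first coordinate at least $jc$, and $d(x,T^{-1}(y))\ge(j-1)c$. The right-hand side of (3.1) equals $\kappa c\sum_i\sigma_i$, so (3.1) fails for large $j$. □

The last two examples satisfy the hypotheses and condition (4.26) of [16, Theorem 4.1], with $m=1$ and $(u,v)=(0,0)$, but are not MPR.

**Example 5.1** (Infinite-dimensional range)**.** Let $X=Y=\ell^2$, $Tx=(x_n/n)_n$, $\gamma=1$ and $h=\mu=\|(x,y)\|$. If $T^*y_k^*\to0$ and $y_k^*\to y^*$ weakly, then $y^*=0$, because $T^*$ is injective. So the test in [16] is satisfied. Since the range of $T$ has empty interior, $T$ is not MPR. Corollary 4.1 detects this through the critical sequence $(\sqrt k\,e_k)$.

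**Example 5.2** (A gauge that is only continuous in $y$)**.** Let $X=Y=\mathbb R$ and $\gamma=2$. For $k\ge4$, put $y_k=4^{-k}$ and $J_k=[(1-1/k)y_k,(1+1/k)y_k]$. Choose a continuous even function $g$ with $g(y)=|y|^{1/2}$ for $|y|\notin\bigcup_kJ_k$, with $y^{1/2}\le g(y)\le y^{1/4}$ on each $J_k$, and with $g(y_k)=y_k^{1/4}$. Set
$$S(y)=\int_0^y\frac{dt}{g(t)},\qquad T=S^{-1},\qquad h(x,y)=|x|+g(y),\qquad\mu(x,y)=|x|.$$
At nonzero graph points, $T'(x)=g(y)$ and $|x|\le2g(y)$. Thus $(C_3)$ holds, and so does the test in [16].

Now let $x_k=S((1+2/k)y_k)$. Integrating over $[y_k/2,3y_k/4]$ gives $x_k\ge y_k^{1/2}/4$. Hence
$$|y_k-T(x_k)|=2y_k/k\le(32/k)\,\mu(x_k,y_k)^2.$$
On the other hand,
$$|x_k-S(y_k)|\ge\frac{y_k}k(2y_k)^{-1/2},\qquad\frac{|y_k-T(x_k)|}{h(x_k,y_k)}\le\frac{2y_k}k\,y_k^{-1/4}.$$
The ratio of these two quantities tends to infinity, so $T$ is not MPR.

## References

[1] M. Benko, P. Mehlitz, On the directional asymptotic approach in optimization theory, Math. Program. 209 (2025), 859–937.

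[2] M. Durea, N. H. Tron, M. Théra, Nonlinear and orbital directional regularities for set-valued mappings and applications to fixed points, arXiv:2608.06858.

[3] I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47 (1974), 324–353.

[4] I. Ekeland, An inverse function theorem in Fréchet spaces, Ann. Inst. H. Poincaré C 28 (2011), 91–105.

[5] H. V. Ngai, M. Théra, Ekeland's inverse function theorem in graded Fréchet spaces revisited for multifunctions, arXiv:1610.08736.

[6] H. Gfrerer, On directional metric regularity, subregularity and optimality conditions for nonsmooth mathematical programs, Set-Valued Var. Anal. 21 (2013), 151–176.

[7] H. Gfrerer, On metric pseudo-(sub)regularity of multifunctions and optimality conditions for degenerated mathematical programs, Set-Valued Var. Anal. 22 (2014), 79–115.

[8] W. A. Horn, Some simple scheduling algorithms, Naval Res. Logist. Quart. 21 (1974), 177–185.

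[9] A. D. Ioffe, Global surjection and global inverse mapping theorems in Banach spaces, Ann. New York Acad. Sci. 491 (1987), 181–188.

[10] A. D. Ioffe, Metric regularity and subdifferential calculus, Uspekhi Mat. Nauk 55 (2000), 103–162.

[11] M. Ivanov, N. Zlateva, Surjectivity in Fréchet spaces, arXiv:1805.07055.

[12] J. R. Jackson, Scheduling a production line to minimize maximum tardiness, Research Report 43, Management Science Research Project, UCLA, 1955.

[13] B. S. Mordukhovich, Variational Analysis and Generalized Differentiation I, Springer, Berlin, 2006.

[14] H. V. Ngai, N. H. Tron, M. Théra, Directional Hölder metric regularity, J. Optim. Theory Appl. 171 (2016), 785–819.

[15] H. V. Ngai, N. H. Tron, N. V. Vu, M. Théra, Directional metric pseudo subregularity of set-valued mappings: a general model, Set-Valued Var. Anal. 28 (2020), 61–87.

[16] V. V. Nguyen, H. T. Nguyen, On metric pseudo-regularity of multifunctions, Appl. Set-Valued Anal. Optim. 7 (2025), 93–110.

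[17] T. Roubal, Anisotropic higher-order semiregularity of degenerate generalized equations, arXiv:2607.29114.
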